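# Being Fat Is Enough: Maximizing the Connected Area Covered by Convex Objects of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a set of objects in the plane and an integer $k$, the maximum area connected subset problem asks for at most $k$ of the objects whose union is connected and has maximum area. The problem has been studied for unit disks. We ask which convex shapes allow it to be approximated arbitrarily well when the sizes of the objects are unrestricted.

For every fixed $\alpha>0$, we give a deterministic polynomial-time approximation scheme (PTAS) for $\alpha$-fat convex polygons of arbitrary sizes. It also applies to disks of arbitrary radii, and it uses no resource augmentation. Without fatness the problem is APX-hard. This holds for triangles of area exactly one, and for every class of convex polygons that is closed under similarities and has efficiently constructible, arbitrarily thin members.

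## 1 Introduction

Huang, Mari, Mathieu, Mitchell and Mustafa [12] introduced the *Maximum Area Connected Subset* problem (MACS) as a model of router deployment. One selects $k$ out of $n$ unit disks so that their union is connected and covers as much area as possible. They gave a $\frac12$-approximation, and a PTAS that may add $\varepsilon k$ disks not present in the input. They remarked that this augmented scheme extends to regions of comparable size with fat bounding boxes. They also proved that the problem is APX-hard for convex quadrilaterals.

Their hard instances use objects that are both thin and very unequal in area. Which of these features is responsible? In particular, is there an approximation scheme when routers have arbitrarily different ranges and shapes? Unequal sizes make the budget rigid: if two large objects are joined by a long path of tiny ones, losing a single object can cost half of the area. Related problems also give reason for doubt. Covering points by fat triangles is APX-hard [11], and so is Steiner tree in intersection graphs of fat, not necessarily convex, objects of different sizes [13].

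**Our Contributions.** We show that for convex objects, fatness is what matters. For each fixed fatness, MACS has a PTAS with no assumption on sizes, shapes or overlaps (Theorem 1). The solution consists of at most $k$ objects, all from the input. The same holds for disks of arbitrary radii (Corollary 1), which includes the unit-disk case left open in [12].

On the other side, equal areas do not help: MACS is APX-hard for triangles of area one (Theorem 2(a)). This proves the conjecture that ends [12]. It is also APX-hard for every similarity-closed class of convex polygons in which arbitrarily thin members can be constructed efficiently (Theorem 2(b)).

**Related work.** Without connectivity, maximum coverage has a PTAS for convex pseudodisks [6]. Bhore, Chan and Manurangsi [3] recently gave an efficient PTAS for maximizing the volume covered by fat convex objects. With connectivity, Kuo et al. [14] gave an $\Omega(1/\sqrt k)$-approximation for general monotone submodular objectives.

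Kisfaludi-Bak and Marx [13] gave approximation schemes for Steiner tree and subset TSP in intersection graphs of *similarly sized* fat polygons. In those problems the objects to be visited are prescribed. For $k$-MST in planar graphs, where they are not, Cohen-Addad [8] gave a quasi-polynomial scheme and Le [15] a randomized PTAS. Our proof does not use these results.

We borrow several ideas. Charging a cut to the parts of the solution that it exposes is due to Mitchell [16]. Our Sperner-type choice of cuts resembles that of Dujmović et al. [9]. Paying for errors out of the excess of a solution over shortest paths comes from orienteering [4, 7]. Distances from a few vertices serve as coordinates in [2]. The set system in our reduction is that of Chan and Grant [5].

| | unit disks | fat convex, any sizes | thin convex |
|---|---|---|---|
| Huang et al. [12] | $\frac12$; PTAS with augmentation | – | APX-hard for quadrilaterals |
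| this paper | PTAS | PTAS | APX-hard for unit-area triangles |

Figure 1: Approximability of MACS.

## 2 Formal definitions and summary of results

An *object* is a closed convex polygon with nonempty interior and rational vertices. It is *$\alpha$-fat* if it contains a disk of radius $\alpha$ times its diameter. For a set $S$ of objects, $\mathcal A(S)$ is the area of their union. We write $G$ for the intersection graph of the input and $d_G$ for the number of edges on a shortest path in $G$.

**Definition 1.** Given a set $\mathcal D$ of $n$ objects and an integer $k\ge1$, a *feasible solution* to MACS is a set $S\subseteq\mathcal D$ with $|S|\le k$ and $G[S]$ connected. The maximum of $\mathcal A(S)$ over feasible solutions is denoted by $\mathbf{OPT}$.

**Theorem 1 (Fat objects).** *For all fixed $\alpha,\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given $\alpha$-fat objects and $k$, returns a feasible solution of area at least $(1-\varepsilon)\mathbf{OPT}$.*

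The degree of the polynomial depends on $\alpha$ and $\varepsilon$ and is very large. We do not try to optimize it.

**Corollary 1.** *MACS has a PTAS for disks with arbitrary rational centers and radii.*

**Definition 2.** A class of objects is *effectively thin* if it is closed under similarities with rational coefficients and, given an integer $r$, a member that is not $(1/r)$-fat can be constructed in time polynomial in $r$.

**Theorem 2 (Hardness).** *There is a constant $\varepsilon_0>0$ such that approximating MACS within a factor $1-\varepsilon_0$ is NP-hard*

*(a) for triangles of area one, and*

*(b) for objects from any effectively thin class.*

## 3 Proof of Theorem 1: PTAS for fat objects

### 3.1 Overview of the Method

- We triangulate the convex hull of the input and define polynomially many paths in it, called *links*. A dynamic program optimizes over recursive decompositions, called *plans*, whose regions are bounded by a constant number of links.
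- We thin an arbitrary solution into pieces of bounded overlap, losing little area. This is where fatness is used.
- We cut the hull recursively. A cut either crosses few pieces or runs along a shortest path of $G$, which we add to the solution. This turns any set $S$ into a plan of cost $(1+\delta)|S|$ (Lemma 6).
- We apply Lemma 6 only to the parts of the solution that are far from being shortest paths. The overhead can then be saved elsewhere, so the budget is met.

We assume that $G$ is connected, since its components can be treated separately. Let $z_D$ be the centroid of $D$. A convex set that contains a disk of radius $r$ contains the disk of radius $2r/3$ about its centroid. So, after decreasing $\alpha$, every $D$ contains the disk of radius $\alpha\operatorname{diam}D$ about $z_D$.

### 3.2 The triangulation and its links

Let $H$ be the convex hull of the input. Draw in $H$ the lines supporting the edges of $H$ and of the objects. For each object $D$ and each vertex $v\in D$ of this arrangement, draw the segment $z_Dv$, called a *spoke* of $D$. This subdivides $H$ into polynomially many relatively open convex faces of dimensions 0, 1 and 2. Every vertex of the subdivision that lies in an object lies on a spoke. Two intersecting objects have spokes with a common endpoint.

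Let $\Delta$ be the barycentric subdivision. It is a triangulation of $H$ with one *node* per face, two nodes being adjacent when one face lies in the closure of the other. We identify a union of faces with its set of nodes; the two notions of connectivity agree. Since objects are closed,

$$\text{if two nodes are equal or adjacent, any object containing one meets any object containing the other.}\tag{1}$$

Fix a corner $o$ of $H$, an object $D_0\ni o$, and a breadth-first search tree of $G$ rooted at $D_0$. The *level* of $D$ is $d_G(D_0,D)$. A *chain* is the tree path from an object to one of its ancestors, possibly itself. Its *length* is its number of objects.

For $s\ge1$, let $W_s$ be the union of the objects of level less than $s$. A *pocket* of level $s$ is a component $K$ of $\Delta-W_s$. Its *contour* is the set of nodes of $K$ with a neighbor outside $K$. The pockets containing a given node are nested.

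**Lemma 1.** *The contour of a pocket of level $s$ is connected, and every object meeting it has level $s$.*

*Proof.* Since $W_s$ is connected, both the pocket $K$ and its complement are connected. In each triangle with nodes on both sides, join the midpoints of the two edges leaving $K$. This gives disjoint simple curves, each closed or with both ends on $\partial H$. Two such curves would split $H$ into three parts that each contain a node, whereas $K$ and its complement each lie in one part. So there is only one curve. Consecutive edges along it have equal or adjacent ends in $K$, so the contour is connected.

An object containing a contour node has level at least $s$, because the node is not in $W_s$. It has level at most $s$ by (1). ∎

We will *shortcut* walks as follows. A concatenation of paths contains a path with the same ends that consists of subpaths of some of them, at most one from each, in their original order. To see this, append the paths one at a time, each time switching to the new path at the first node that lies on it.

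For each vertex $v$ lying in an object, choose an object $D$ with a spoke through $v$. Walk along spokes from $v$ to $z_D$, then to the centroid of the parent of $D$, and so on to $z_{D_0}$ and finally to $o$. Shortcutting gives the *descent* of $v$. The edges contributed by one object form a *stage*, which lies on at most two spokes of that object. Consecutive stages share a node, so their objects are child and parent. The *chain of a subpath* of a descent consists of the objects whose stages contain its edges.

For each node, also fix an *approach*: a path from it to a vertex lying in an object, in which only the last two nodes can lie in objects. Such a path exists. Walk to the first node that lies in an object and, if that node is not a vertex, step to a vertex of its face.

**Definition 3.** Fix a spanning tree of each contour, and a spanning tree of each object that contains its spokes. A *link* is a path of $\Delta$, possibly a single node, contained in one of these trees, a descent, an approach, an edge, or $\partial H$.

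There are polynomially many links. A *region* is the part of $H$ bounded by a simple cycle of $\Delta$. A *chord* of a region is a path through its interior between two distinct boundary nodes. Put $c=21$ and $b=5(c+1)$. A region is *simple* if its boundary is a concatenation of at most $b$ links. There are polynomially many simple regions.

### 3.3 Defining plans

**Definition 4.** A *plan* consists of:

- a rooted tree in which every inner vertex has two children;
- for each vertex, a set of triangles of $\Delta$, its *zone*, such that the zones of two siblings partition the zone of their parent;
- a list of *items*, each a chain (repetitions are allowed), and each assigned to a nonempty connected set of vertices.

The items assigned to a vertex form its *bag*. The *width* is the largest size of a bag, and the *cost* is the total length of the items. A triangle is *counted* if it is in the zone of a leaf and inside an object of an item in that leaf's bag. The *value* is the area of the counted triangles.

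Two items are *tied* if they share a bag and contain intersecting objects; we close this relation transitively. If a plan has cost at most $k$ and all its items are tied, then its objects form a feasible solution whose area is at least the value.

### 3.4 Thinning a solution

Let $D^\eta$ be the set of points within distance $\eta\operatorname{diam}D$ of $D$. Estimates like the next one are known in harmonic analysis [10]; we include a short proof.

**Lemma 2.** *For every $\delta>0$ there is $\eta=\eta(\alpha,\delta)>0$ such that, for every finite set $S$ of $\alpha$-fat objects, $\bigcup_{D\in S}D^\eta$ has area at most $(1+\delta)\mathcal A(S)$.*

*Proof.* Let $U$ be the union of $S$, and let $\rho(y)$ be the distance from $y$ to the complement of $U$. Take $\eta=(\alpha/8)^J$ for an integer $J$.

Consider $x\in D^\eta\setminus U$. Let $d=\operatorname{diam}D$ and let $x'$ be the point of $D$ nearest to $x$. For $t\in[\eta,1]$, shrinking $D$ towards $x'$ by the factor $t$ gives a disk of radius $t\alpha d$ inside $D$ and within distance $td$ of $x'$. Let $B_t$ be the concentric disk of half that radius. For $y\in B_t$,

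$$t\alpha d/2\le\rho(y)\le|xy|\le2td .$$

Hence $|xy|\le4\rho(y)/\alpha$ on $B_t$, and $\int_{B_t}\rho^{-2}\ge\pi\alpha^2/16$. The disks $B_t$ with $t=(\alpha/8)^i$, $1\le i\le J$, are disjoint, because the ranges of $\rho$ on them are disjoint.

Now integrate $\rho(y)^{-2}$ over all pairs $(x,y)$ with $y$ interior to $U$ and $|xy|\le4\rho(y)/\alpha$. Integrating over $x$ first gives $16\pi\mathcal A(S)/\alpha^2$. Each $x$ as above contributes at least $J\pi\alpha^2/16$. These points therefore have area at most $256\,\mathcal A(S)/(\alpha^4J)$, and we take $J$ large. ∎

For the rest of this subsection and the next, fix $\delta\in(0,1)$, an integer $\ell\ge2$, and disjoint nonempty sets $S,\Pi\subseteq\mathcal D$. The objects of $\Pi$ are called *portals*. We assume that every component of $G[S\cup\Pi]$ contains a portal and that $|\Pi|\le\mu$, where $\mu=|S|/\ell$. "Bounded" means bounded by a function of $\alpha,\delta,\ell$. The notation $O(\cdot)$ hides only absolute constants.

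**Lemma 3.** *There are a set $Y\subseteq S$ of* terminals*, a unit of length, and bounded numbers $\lambda,L_0,L_1$ such that:*

*(i) $\mathcal A(Y)\ge(1-\delta)\mathcal A(S)$;*

*(ii) every point lies in at most $\lambda$ terminals;*

*(iii) if $E$ is within $\ell$ edges of a terminal $B$ in $G[S]$, then $\operatorname{diam}E\le L_0\operatorname{diam}B$;*

*(iv) all terminals have diameter at least 1, and all but at most $\mu$ have diameter at most $L_1$.*

*Proof.* Choose $\eta\le1/2$ so that Lemma 2 holds with $3\eta$ and $\delta/2$. Call $B\in S$ *shadowed* if $B\subseteq E^\eta$ for some $E\in S$ with $\operatorname{diam}E\ge2\operatorname{diam}B$. In that case $B^{2\eta}\subseteq E^{2\eta}$. By induction, every object of $S$ lies in $B^{2\eta}$ for some unshadowed $B$.

Scan the unshadowed objects by decreasing diameter. Keep $B$ unless $B\subseteq A^\eta$ for an object $A$ already kept. The sets $A^{3\eta}$, over kept objects $A$, cover $S$. So the kept objects cover area at least $(1-\delta/2)\mathcal A(S)$.

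Consider the kept objects through a point, and let $d$ be the diameter of the first one. Each has diameter more than $\eta d$, or it would have been rejected. Of any two, the later one has a point at distance more than $\eta^2d$ from the earlier one. So they meet different sets of cells in a square grid of cell diameter $\eta^2d$. They all lie within distance $d$ of the point, which proves (ii).

For (iii), let $B=E_0,E_1,\dots$ be a path in $G[S]$ and put $\sigma_i=\sum_{j\le i}\operatorname{diam}E_j$. All of $B$ is within distance $\sigma_{i-1}$ of $E_i$. Since $B$ is unshadowed, $\operatorname{diam}E_i<\sigma_{i-1}/\eta$. Thus $L_0=(1+1/\eta)^\ell$ works.

Finally, let $d_1\ge d_2\ge\cdots$ be the diameters of the kept objects. For $\theta\in(0,1)$, let $t$ be the largest index with $d_t\ge\theta d_{\lceil t/\ell\rceil}$, and let $Y$ consist of the first $t$ objects. By (ii) and fatness, the others have total area at most

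$$\sum_{i>t}d_i^2\le\theta^2\ell\sum_jd_j^2\le\frac{\theta^2\ell\lambda}{\pi\alpha^2}\,\mathcal A(S).$$

Choose $\theta$ so that this is at most $\delta\mathcal A(S)/2$. Then (i) holds, and (iv) holds with unit $d_t$ and $L_1=1/\theta$. ∎

A terminal is *small* if its diameter is at most $L_1$, and *large* otherwise. We now connect the terminals and portals by a structure of bounded overlap.

**Bodies.** Take a spanning tree of each component of $G[S\cup\Pi]$, rooted at a portal. Choose a residue modulo $\ell$ such that at most $\mu$ objects of $S$ have depth with that residue. *Mark* these objects, the portals and the large terminals. Then close the marked set under lowest common ancestors. There are $O(\mu)$ marked objects.

From each small terminal, follow the tree upwards to the first marked object, which takes fewer than $\ell$ edges. The objects on these paths, including both ends but excluding portals, are the *small bodies*. A *body* is a small body or a large terminal.

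**Bridges.** For each marked object other than a root, take the tree path to its nearest marked proper ancestor. Follow this path along spokes, from centroid to centroid, and shortcut the result into a *route*. The nodes of a route divide into consecutive *portions*, at most one for each object of the tree path, each lying on at most two spokes of its object.

Let $U$ consist of the nodes of the bodies and portals, together with the centroids of the marked objects. Partition $U$ into *classes*, initially its components. Each class contains the centroid of a marked object, so there are $O(\mu)$ classes.

While some route has its ends in different classes, pick two of its nodes that lie in different classes and have no node of $U$ between them. The subpath strictly between them, possibly empty, is a *bridge*, and the two nodes are its *anchors*. Add the bridge to $U$ and merge it with the two classes. This creates $O(\mu)$ bridges, disjoint from each other and from the initial $U$.

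**Pieces.** A *piece* is one of the following:

- a body;
- a single centroid of a marked object, if it lies in no body or portal;
- a nonempty intersection of a bridge with a portion of its route.

Each piece lies in the object it came from, called its *host*. Large terminals, centroid pieces, and bridge pieces containing an anchor are *special*. A *run* is the path formed by a maximal sequence of consecutive non-special pieces of a bridge. Its *neighbors* are the nodes just before and after it on the route. Each neighbor lies in a portal, a body or a special piece.

**Lemma 4.** *There is a bounded $\Lambda$ such that:*

*(P1) The number $N$ of pieces is at most $|S|+O(\mu)$. There are $O(\mu)$ special pieces and $O(\mu)$ runs.*

*(P2) Each piece meets at most $\Lambda$ pieces, itself included. Any two of its nodes are joined by a link inside it.*

*(P3) For every spoke of every $D\in\mathcal D$, at most $\Lambda$ small bodies meet the spoke without being contained in $D$.*

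*(P4) Take the subgraph of $\Delta$ induced by the portals, bodies and special pieces, and add an edge between the two neighbors of each run. In this graph every body is connected to a portal, and portals in the same component of $G[S\cup\Pi]$ are connected.*

*Proof.* Bridges avoid bodies, so no body hosts a bridge piece. An unmarked object contributes a portion to at most one route, because the marked set is closed under lowest common ancestors. Marked objects contribute at most two portions to each route. Splitting portions among bridges adds at most one piece per bridge. This gives (P1).

By Lemma 3(iii), every small body, and every object of $S$ meeting one, has diameter at most $L=L_0L_1$. By Lemma 3(ii) and fatness, a disk of bounded radius meets a bounded number of terminals with diameter in $[1,L]$. Each small terminal produces at most $\ell$ small bodies, all within distance $\ell L$ of it. Hence a disk of bounded radius meets a bounded number of bodies of diameter at most $L$. This bounds, for each body, the number of its intersections that involve a small body.

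Intersecting terminals have diameters within a factor $L_0$ of each other. So Lemma 3(ii) and fatness also bound the number of terminals meeting a terminal. A piece that is not a body meets no other piece. The links required in (P2) lie in the spanning tree of the host. This proves (P2).

If $x$ is on the spoke $z_Dv$, then by convexity $D$ contains the disk of radius $\alpha|xv|$ about $x$. A small body through $x$ that is not contained in $D$ therefore has $|xv|\le L/\alpha$. This gives (P3).

Each final class, with its runs replaced by edges, is connected. The centroids of all marked objects of one tree lie in one class, and every body lies in such a class. This gives (P4). ∎

### 3.5 Cutting the hull

Fix an integer $m\ge2\Lambda$. A set of nodes is *light* if it meets at most $m$ pieces. Every node lies in at most $m/2$ pieces. So edges, approaches and links inside a piece are light.

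**Lemma 5.** *The hull can be cut recursively along chords into single triangles so that:*

*(C1) The boundary of each region consists of at most $b$ links, each part of $\partial H$ or of a link of a chord.*

*(C2) Each chord consists of at most $c$ links, each either light or designated as* paid*. A paid link is part of a descent, and all its nodes are interior to the region being cut.*

*(C3) The chains of the paid links have total length $O(N/m)$.*

*(C4) No piece meets paid links of two different chords.*

*Proof.* Draw the chords one at a time. A piece is *exposed* if a light link joins it to $\partial H$ or to a chord already drawn. Let $R$ be a current region that is not a triangle. An interior node of $R$ is *dark* if no walk made of at most three light links joins it to $\partial R$. By (P2),

$$\text{a piece joined to a dark node by a light link is not exposed.}\tag{2}$$

Such a piece becomes exposed when a chord passes through that node. All nodes of paid links will be dark, so (C4) will follow.

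Suppose that $\partial R$ consists of $j\le b$ links. If $j<4(c+1)$, take a triangle of $R$ on a boundary edge. One or both of its other edges form a chord, and both new regions have at most $j+3\le b$ links. From now on assume $j\ge4(c+1)$.

*Finding a walk.* Give each node of $R$ a *leg*, which is a walk ending at its first node on $\partial R$. A node that is not dark uses at most three light links. A dark node follows its approach and then the descent of the vertex reached, until the first node that is not dark, and continues with the leg of that node. Such a node exists because $o$ is not interior to $R$. The dark initial part of the descent, if nonempty, is the *steep link* of the leg. A leg has at most six links, all light except possibly the steep one.

Split the nodes of $\partial R$ into four consecutive intervals, each containing at least $\lfloor j/4\rfloor$ of the $j$ junctions between links. Label each node of $R$ by the interval in which its leg ends. Some edge of $R$ has ends with opposite labels. Otherwise the labels would define a simplicial map from the disk $R$ to a 4-cycle that winds once along $\partial R$, which is impossible.

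This edge and the legs of its ends form a walk $\omega$ of at most 13 links, through the interior of $R$, between opposite intervals. It has at most two steep links.

*Removing detours.* Consider a steep link of $\omega$, taken from the descent of $v$. Call a pocket *removable* if it contains $v$, lies in the interior of $R$, and has a light contour. If there is one, let $K$ be the largest.

If $\omega$ meets $K$, its first and last nodes in $K$ lie on the contour. Replace everything between them by the link joining them in the contour's spanning tree, which is light. Regard the at most two edges by which $\omega$ now enters and leaves $K$ as separate light links. What remains of the steep link is disjoint from $K$.

Do the same for the other steep link. Each of the two operations adds at most four links. Shortcut $\omega$ into a chord of at most $c$ links, and designate the surviving parts of steep links as paid. Each new region misses a whole interval of $\partial R$, so it has at most $j-\lfloor j/4\rfloor+1+c\le j$ links. This proves (C1) and (C2). The recursion ends because each cut reduces the number of triangles in a region.

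*Charging.* Let $\beta$ be a paid link from the descent of $v$, and let its chain have length $h$. We show that at least $mh/6$ pieces are joined to $\beta$ by light links.

First, take any node of $\beta$. The rest of the descent reaches $\partial R$, so it is not light. Its longest light prefix meets more than $m/2$ pieces.

Next, consider a stage met by $\beta$ other than the first and last, and let $s$ be the level of its object. All earlier stages of the descent avoid $W_s$, and this stage ends in $W_s$. So the last node $x$ before the descent first enters $W_s$ lies on $\beta$. It is on the contour of the pocket $K_s$ of level $s$ that contains $v$.

We claim that this contour is not light. Suppose it is. Since $x$ is dark, the contour avoids $\partial R$, and being connected it lies in the interior of $R$. The nodes not interior to $R$ form a connected set that contains $o\notin K_s$ and avoids the contour. That set therefore avoids $K_s$. So $K_s$ is removable and $x\in K_s\subseteq K$, contradicting that $\beta$ is disjoint from $K$.

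Grow a subtree of the contour's spanning tree from $x$, one node at a time, for as long as it stays light. It then meets more than $m/2$ pieces, each joined to $x$ by a light link. By Lemma 1 their hosts have level $s$, so different stages give different pieces. In total we have found at least $\frac m2\max(1,h-2)\ge mh/6$ pieces.

By (2), all these pieces are newly exposed by the chord. A piece becomes exposed only once, and a chord has at most $c$ paid links. The total length of the chains is therefore at most $6cN/m$. ∎

### 3.6 A key structural lemma

**Lemma 6.** *For all $\delta\in(0,1)$ and $p\ge1$ there is $w=w(\alpha,\delta,p)$ with the following property. Let $S,\Pi\subseteq\mathcal D$ be disjoint, with $1\le|\Pi|\le p$, and suppose that every component of $G[S\cup\Pi]$ meets $\Pi$. Then there is a plan of polynomial height and width at most $w$, whose root zone is $H$ and whose zones are simple regions, such that:*

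*(a) each portal is an item in every bag, and the other items have total length at most $(1+\delta)|S|$;*

*(b) every item is tied to a portal, and portals in the same component of $G[S\cup\Pi]$ are tied;*

*(c) the uncounted triangles in the union of $S$ have area at most $\delta\mathcal A(S)$.*

*Proof.* Let $\ell=\lceil C/\delta\rceil$ for a large absolute constant $C$. If $|S|<\ell p$, use a single vertex with one item per object. Otherwise apply Lemmas 3–5 with $m=2\ell\lceil\Lambda\rceil$, and use the recursion tree of Lemma 5.

*Items.* Each item receives a *territory*, which is a connected set of nodes inside the union of its objects. The territory of a portal is the portal itself.

Each paid link $\beta$ gives an item, namely its chain. It *absorbs* every small body that meets $\beta$ and is contained in an object of the chain. Its territory is $\beta$ together with the bodies it absorbs.

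Delete the nodes of all paid links from each unabsorbed piece, and call the resulting components *fragments*. A piece has $O(1)$ fragments. Indeed, it meets paid links of only one chord, and its host meets at most three objects of any chain. So we delete at most $6c$ segments from a convex polygon or from a path along two spokes.

The paid links also cut the runs into subpaths, called *strips*. Keep every strip that contains the first or last node of its run. Every other strip leads from a paid link to a paid link. Regard these strips as the edges of a multigraph on the paid links, and keep only a spanning forest.

Every fragment that is not in a discarded strip gives an item consisting of its host, with the fragment as its territory. Put each non-portal item in the bag of every leaf whose triangle has a node in its territory, and in all bags on the tree paths between those leaves.

*Cost.* Let $\Gamma=O(N/m)$ be the total length of the chains of paid links. By (P3), at most $2\Lambda\Gamma$ unabsorbed small bodies meet paid links. There are $O(\mu)$ special pieces. Each piece of these two kinds has $O(1)$ fragments.

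At most $O(\mu)+\Gamma$ strips are kept. The number of fragments in them is at most the number of pieces in runs plus the number of kept strips. Every other piece gives at most one item. The total length of the non-portal items is therefore

$$N+O(\mu+\Lambda\Gamma)\le|S|+O(|S|/\ell)\le(1+\delta)|S| .$$

*Ties and value.* By (1), two items whose territories contain equal or adjacent nodes are tied. Every node of a portal, body or special piece lies in a territory. The items at the two neighbors of a run are tied: follow the run, and bypass each discarded strip through the spanning forest.

By (P4), portals in the same component are tied, and every item whose territory meets a body is tied to a portal. Delete all items that are not tied to a portal. This gives (b).

A triangle inside a terminal has a node representing the 2-dimensional face that contains it. That node lies in the territory of a remaining item, so the triangle is counted. Lemma 3(i) now gives (c).

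*Width.* We first show that any link $\zeta$ of a chord meets $O(m)$ territories of non-portal items. By (C2), a node lies on paid links of at most one chord. A chord avoids later paid links and meets earlier ones only at its two ends. So $\zeta$ meets $O(1)$ paid links.

If $\zeta$ is light, it meets at most $m$ pieces. Each has $O(1)$ fragments or, by (C4), is absorbed by $O(1)$ items. If $\zeta$ is paid, it meets no fragment, and the bodies it meets can be absorbed only by paid links of the same chord. This proves the bound. The same count shows that a single node lies in $O(m)$ such territories, which bounds the leaf bags.

Now take a non-portal item in the bag of an inner vertex. For some child region $R'$, it belongs to a leaf inside $R'$ and to a leaf outside $R'$. Its territory is connected, so it contains an end of an edge of $\partial R'$ that is not an edge of $\partial H$. By (C1), it meets one of at most $2b$ links belonging to chords. The width is thus $p+O(m)$. ∎

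### 3.7 Meeting the budget

Assume that $1/\varepsilon\ge2$ is an integer, and put $q=3/\varepsilon$. A *strand* is a set of objects whose distances in $G$ from one of its members, the *base*, are all different.

**Lemma 7.** *There are an integer $e\ge0$ and a connected set $S$ with $|S|\le k-e/q$ and $\mathcal A(S)\ge(1-2\varepsilon)\mathbf{OPT}$, such that all but at most $e$ objects of $S$ lie in at most $q$ strands contained in $S$.*

*Proof.* Root a spanning tree $T$ of an optimal solution. Assign each covered point to one object containing it, and weigh objects by their assigned areas. Scan $T$ bottom-up. Whenever the remaining subtree of an object weighs more than $\varepsilon\,\mathbf{OPT}$, make that object a *key* and cut the subtree off. Add the root and close under lowest common ancestors. There are at most $2/\varepsilon$ keys.

Each component of $T$ minus the keys weighs at most $\varepsilon\,\mathbf{OPT}$ and is adjacent in $T$ to one or two keys. Each component with two keys forms a *group*. Pack the others greedily into at most $1/\varepsilon$ groups of weight at most $2\varepsilon\,\mathbf{OPT}$. There are at most $q$ groups.

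The root forms a strand by itself. For any other key $B$, let $A$ be its nearest key ancestor. From the tree path between them, select one object at each distance $0,\dots,d_G(A,B)-1$ from $B$. These form a strand with base $B$.

Let $e$ be the number of objects in no strand. Delete a group containing at least $e/q$ of them, if there is any group. If it lay between keys $A$ and $B$, insert the $d_G(A,B)-1$ inner objects of a shortest path from $B$ to $A$. They replace equally many deleted strand objects and form a strand with $B$. The resulting set has the stated properties. ∎

Let $a_1,\dots,a_q$ be a list of objects. Put $f_i(D)=d_G(a_i,D)$ and $f=(f_1,\dots,f_q)$. For a triangle $\tau$ covered by the input, let $f_i(\tau)$ be the minimum of $f_i(D)$ over all objects $D\supseteq\tau$. Each such object has $f_i(D)\in\{f_i(\tau),f_i(\tau)+1\}$.

A *box* is a set $X=\prod_i[l_i,u_i]$ with integers $-1\le l_i<u_i\le n$. Let $\Omega(X)$ be the set of covered triangles with $l_i\le f_i(\tau)<u_i$ for all $i$. A zone is *admissible* if it equals $\Omega(X)\cap R$ for some list $a_1,\dots,a_q$, box $X$ and simple region $R$. For fixed $\varepsilon$ there are polynomially many admissible zones.

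**Lemma 8.** *There is a plan with admissible zones, polynomial height, a nonempty root bag, and width bounded by a function of $\alpha$ and $\varepsilon$, in which all items are tied, the cost is at most $k$, and the value is at least $(1-3\varepsilon)\mathbf{OPT}$.*

*Proof.* Take $S$ and $e$ from Lemma 7. Let $a_1,\dots,a_q$ be the bases of the strands, with repetitions if necessary. An object $E\in S$ is *inner* in a box if $f(E)$ lies in the interior of the box.

Start with $[-1,n]^q$. Whenever a box has an index $i$ and an integer $t\in(l_i,u_i)$ such that fewer than $2q$ of its inner objects have $f_i=t$, split it along $x_i=t$. For a final box $X$, let $S_X$ be its set of inner objects, and put $s=\max_i(u_i-l_i-1)$. Then $|S_X|\ge2qs$, while at most $qs$ objects of $S_X$ lie in strands. At least half of $S_X$ thus lies in no strand, and

$$\sum_X|S_X|\le2e.\tag{3}$$

The objects of $S$ that lie in no $S_X$ will be the portals. They include $a_1$, since it is the only object with $f_1=0$. For any box $X$ in the recursion, let $\Pi_X$ consist of $a_1$ and the objects $E\in S$ with $f(E)\in\partial X$. Each such $E$ was counted in a split that created one of the $2q$ facets of $X$. Hence $|\Pi_X|\le4q^2+1$.

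Intersecting objects differ by at most one in each coordinate, so no split puts them strictly on opposite sides. Every edge of $G[S]$ therefore lies in $G[S_X\cup\Pi_X]$ for some final box $X$. Also, all neighbors in $S$ of an object of $S_X$ lie in $S_X\cup\Pi_X$. Since $S$ is connected, every component of $G[S_X\cup\Pi_X]$ meets $\Pi_X$.

Use the tree of boxes as the top of the plan, with one item per portal. A box $X$ split into $X'$ and $X''$ has zone $\Omega(X)$ and bag $\Pi_{X'}\cup\Pi_{X''}$. Replace each final box $X$ by the plan of Lemma 6 for $(S_X,\Pi_X)$ with $\delta=1/(2q)$, intersecting its zones with $\Omega(X)$. Each portal occupies a connected set of vertices. All items are tied, by Lemma 6(b) and the connectivity of $S$. By (3), the cost is at most $|S|+2\delta e\le k$.

A triangle covered by $S$ lies in $\Omega(X)$ for exactly one final box $X$, and every object of $S$ containing it belongs to $S_X\cup\Pi_X$. If a portal contains it, it is counted. All triangles of an object of $S_X$ lie in $\Omega(X)$, so $\sum_X\mathcal A(S_X)\le\mathcal A(S)$. By Lemma 6(c), the value is at least $(1-\delta)\mathcal A(S)\ge(1-3\varepsilon)\mathbf{OPT}$. ∎

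### 3.8 The dynamic programming algorithm

*Proof of Theorem 1.* Construct $\Delta$, the chains and the admissible zones. We find a plan of maximum value subject to the other conditions of Lemma 8.

In such a plan, every item occurring at or below a vertex is tied, within that subtree, to an item of the vertex's bag. A *subproblem* asks for a subtree with this property and of maximum value, given:

1. a bound on its height;
2. its root zone;
3. its root bag, as a list of boundedly many chains;
4. the partition of that list into classes tied within the subtree;
5. the total length, at most $k$, of its items.

There are polynomially many subproblems. A leaf is evaluated directly.

For an inner vertex, try all pairs of subproblems of smaller height whose zones partition the given zone. Try also all ways of identifying entries of their lists with equal entries of the given list. The partitions and the intersections within the given list determine which items become tied. Accept a combination if every entry of the children's lists is tied to an entry of the given list and the required partition results. Values add, and so do costs once identified items are counted only once.

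Each step takes polynomial time, and all areas are rational. Return the objects of the best plan whose root partition has a single class. They form a feasible solution, of area at least $(1-3\varepsilon)\mathbf{OPT}$ by Lemma 8. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Corollary 1.* Two intersecting disks with centers $z,z'$ and radii $r,r'$ share the rational point $(r'z+rz')/(r+r')$. Replace each disk $D$ by a $\frac14$-fat object $P\subseteq D$ that contains these points for all disks meeting $D$ and satisfies $D\subseteq P^\eta$, with $\eta=\eta(\frac14,\varepsilon)$ from Lemma 2. The intersection graph is unchanged. The area of any subfamily decreases by a factor of at most $1+\varepsilon$. Now apply Theorem 1. ∎

## 4 APX-hardness without fatness

The reduction is from minimum vertex cover in cubic graphs, which is APX-hard [1].

*Proof of Theorem 2.* Let the graph have $\nu$ vertices and a minimum vertex cover of size $\kappa$. Then $\kappa\ge\nu/2$.

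*The set system.* Following [5], create an element in a *lower row* for each edge. For each vertex $u$ with incident edges $e,f,g$, create four consecutive elements $u_1,\dots,u_4$ in an *upper row*, and the sets

$$\{e,u_1\},\quad\{u_1,u_2\},\quad\{f,u_2,u_3\},\quad\{u_3,u_4\},\quad\{g,u_4\}.$$

Covering $u_1,\dots,u_4$ takes at least two sets, and the only pair that works is $\{u_1,u_2\},\{u_3,u_4\}$. The other three sets cover these elements and also $e,f,g$. So a minimum set cover has size $2\nu+\kappa$, and a set cover of size $2\nu+t$ yields a vertex cover of size at most $t$. There are $M=11\nu/2$ elements.

*Segments.* Number each row from 1, and put $h=10M$ and $T=10h^2$. Represent upper element $i$ by the segment from $(i,h)$ to $(i+T,h+T)$. Represent lower element $i$ by the mirror image of that segment in the $x$-axis.

A set with upper elements $i,\dots,j$ is represented by a segment with upper end $(j+\frac12,\,h+j-i+1)$. Its lower end is $(j'+\frac12,\,-h-1)$ if the set contains lower element $j'$, and $(\frac12,-h)$ if it contains no lower element.

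The function $\phi=x-y+h$ equals $i$ on upper element $i$. A set segment has $|dx/dy|\le1/20$. As we descend from its upper end to height $h$, the value of $\phi$ increases from $i-\frac12$ to within $\frac1{10}$ of $j+\frac12$. The lower row is symmetric. Thus a set segment crosses the segments of its own elements and stays at distance at least $1/3$ from the others. Element segments are at distance at least $1/3$ from each other.

*Triangles.* For (a), give upper element $i$ the third vertex $(i+T+\frac1{10},\,h+T)$, and treat the lower row symmetrically. These triangles are disjoint and have area $h^2/2$.

Give each set segment a third vertex $(-z,0)$, with $z>0$ chosen to make its area $h^2/2$. Then $z<h/2$. The new edge at the upper end has $dx/dy<1$. So on the part of the triangle with $y\ge h$ we still have $i-\frac12\le\phi\le j+\frac35$, and the lower row is symmetric. No new intersections with elements appear.

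All set triangles contain the origin and lie in one rectangle of area at most $2h^2$. Scaling the $x$-axis makes every triangle have area one.

*Thin shapes.* For (b), construct a member $K$ of the class that is not $1/(500h^2)$-fat. Add a *hub* segment from $(0,0)$ to $(M+1,0)$, which crosses all set segments. Replace each segment by a similar copy of $K$ that has the segment as a diameter.

A point of a convex set at distance $y$ from a diameter spans, with that diameter, a triangle of inradius at least $y/3$. All our segments have length at most $15h^2$, so each copy lies within distance $1/10$ of its segment. The intersections involving elements are unchanged. The element copies have equal area. All other copies together have less area than one element, since there are at most $h$ of them and their diameters are at most $3h$.

*Analysis.* In both constructions, take the area of an element as the unit. The other objects together cover area at most 4. Set $k=M+2\nu+\kappa+1$; the reduction tries all values of $\kappa$. All elements, a minimum set cover, and the hub if present form a feasible solution. So $\mathbf{OPT}\ge M$.

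A solution of area at least $(1-\varepsilon)M$ omits $u\le\varepsilon M+4$ elements. For large $\nu$ it has more than one object, so by connectivity every chosen element belongs to a chosen set. At most $2\nu+\kappa+1+u$ sets are chosen. Adding one set per omitted element gives a set cover of size at most $2\nu+\kappa+1+2u$. This yields a vertex cover of size at most

$$\kappa+2\varepsilon M+9\le(1+22\varepsilon)\kappa+9 .$$

For a sufficiently small constant $\varepsilon$, finding such a cover is NP-hard. ∎

We do not know whether the running time in Theorem 1 can be improved to $g(\alpha,\varepsilon)$ times a fixed polynomial, or whether the theorem extends to fat objects that are not convex.
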